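\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\renewcommand{\P}{\mathcal{P}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Law}{Law}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Sampling with a forward and a backward step:\\
Short proofs for the symmetrized Langevin algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the symmetrized Langevin algorithm (SLA) of Wibisono, who proved that it contracts in Wasserstein distance for smooth strongly log-concave targets and has no bias for Gaussian targets.
We prove both facts in a few lines, without the co-coercivity inequality and without solving the recursion.
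The proof covers the whole original range of step sizes and gives the optimal contraction factor.
We also give a short proof, with a better constant and no stochastic calculus, of the bias bound for the unadjusted Langevin algorithm (ULA) that Wibisono quotes for comparison.
The same calculation shows that SLA has a bias of second order for sufficiently smooth targets.
\end{abstract}

\section{Introduction}

We study two discretizations of the Langevin dynamics for a target measure $\nu=e^{-f}$ on $\R^n$.
The first is the unadjusted Langevin algorithm (ULA).
The second is the symmetrized Langevin algorithm (SLA), which \citet{W18} introduced to reduce the bias of ULA.
That paper labels no statement as a theorem.
Its main result, given in its Lemma~3 and Example~3, is that SLA converges exponentially fast under strong log-concavity, and that for Gaussian $\nu$ the limit is exactly $\nu$.
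We ask:
\begin{center}
\emph{How little is needed to prove that SLA converges, and to locate its limit?}
\end{center}

The original proof of contraction couples two chains synchronously and expands a squared norm on each side of the update.
It then applies twice the co-coercivity inequality for smooth strongly convex functions \citep[Theorem~2.1.12]{N04}, which needs a proof of its own.
For the Gaussian case it unrolls the recursion and sums a matrix geometric series.
\citet{HSR19} later treated all $\theta$-methods, including large step sizes.
For SLA their Wasserstein bound has a prefactor $\frac{1+\epsilon L}{1+\epsilon\alpha}$ (notation as in \S\ref{Sec:SLA}), so as stated it is not a one-step contraction.
They find the Gaussian limit by solving the fixed-point equation for the covariance.
\citet{K23} and \citet{WL26} prove sharp contraction for the implicit midpoint method, which agrees with SLA for Gaussian targets but is a different chain in general.

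We keep the synchronous coupling and drop the rest.
With $F=I-\epsilon\nabla f$ and $G=I+\epsilon\nabla f$, SLA reads $G(x_{k+1})=F(x_k)+\text{noise}$.
The map $G$ stretches distances by at least $1+\epsilon\alpha$, and $F$ multiplies them by at most $1-\epsilon\alpha$.
This is the contraction.
For Gaussian $X\sim\nu$, the covariances of $G(X)$ and $F(X)$ differ by exactly the covariance of the noise.
This is the consistency.

The ingredients are classical.
The bound on $F$ is the textbook estimate for a gradient step; see \citet[Lemma~2.2]{AT22} for the averaged Hessian argument that we use.
The bound on $G$ is the estimate for a proximal step \citep{R76}.
The covariance calculation is the matrix form of $(1-a)^2+4a=(1+a)^2$, which \citet{WL26} single out as the reason for Gaussian exactness.
Our observation is that these suffice, and that they give a better rate than the longer argument.
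Since the original proof is not long, the saving in this part is modest.

The saving is larger for the bias of ULA.
\citet[Lemma~2]{W18} quotes a first-order bound from \citet{DK19}, whose proof couples ULA to the Langevin diffusion and expands the drift along its path.
\citet{PW26} recently proved the bound $6\epsilon L\sqrt{n/\alpha}$ for $\epsilon\le 1/L$, using that coupling, spectral calculus, and a discrete Poisson equation.
Their result needs no Lipschitz Hessian and is stronger for ill-conditioned targets; we do not reprove it.
We prove the quoted bound without using the diffusion, by estimating the length of an explicit curve of measures.
Bending this curve slightly shows that the bias of SLA is $O(\epsilon^2)$.
This answers Question~1 of \citet{W18} under an additional smoothness assumption.

\section{The symmetrized Langevin algorithm as an equation between two maps}
\label{Sec:SLA}

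Throughout, $f$ is twice differentiable and, for some $0<\alpha\le L$,
\begin{equation}\label{Eq:Hess}
\alpha I\preceq\nabla^2 f\preceq LI .
\end{equation}
Let $\P$ be the space of probability measures on $\R^n$ with finite second moment.
It is complete under the Wasserstein distance $W_2$ \citep[Proposition~7.1.5]{AGS08}.
For a step size $\epsilon>0$, let
$$F(x)=x-\epsilon\nabla f(x),\qquad G(x)=x+\epsilon\nabla f(x).$$
Let $z_0,z_1,\ldots\sim\N(0,I)$ be independent of each other and of $x_0$.
The two algorithms are
\begin{align}
\text{ULA:}&& x_{k+1}&=F(x_k)+\sqrt{2\epsilon}\,z_k, \label{Eq:ULA}\\
\text{SLA:}&& G(x_{k+1})&=F(x_k)+\sqrt{4\epsilon}\,z_k. \label{Eq:SLA}
\end{align}
The map $G$ is a bijection, since $G(x)=y$ says that $x$ minimizes the strongly convex function $\epsilon f+\frac12\|\cdot-y\|^2$.
So \eqref{Eq:SLA} determines $x_{k+1}$.
We write $\rho_k$ for the law of $x_k$.

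\subsection{The Gaussian target}

To see whether $\nu$ is stationary for SLA, we only have to compare the laws of the two sides of \eqref{Eq:SLA}.

\begin{example}[One step from a Gaussian target]\label{Ex:Gauss}
Let $X\sim\nu=\N(\mu,\Sigma)$.
For every $t\in\R$,
$$X+t\nabla f(X)=\mu+(I+t\Sigma^{-1})(X-\mu)\ \sim\ \N\big(\mu,\ \Sigma+2tI+t^2\Sigma^{-1}\big).$$
The covariances at $t=\epsilon$ and $t=-\epsilon$ differ by $4\epsilon I$.
So if $x_0\sim\nu$ in \eqref{Eq:SLA}, then $G(x_1)$ has the law of $G(X)$, which means $x_1\sim\nu$.
Thus $\nu$ is stationary for SLA, for every $\epsilon>0$.

By the same formula, one step of ULA from $\nu$ has covariance $\Sigma+\epsilon^2\Sigma^{-1}\neq\Sigma$.
Since $F$ is continuous, a weak limit of ULA must be stationary, so ULA cannot converge to $\nu$.
\end{example}

\subsection{Convergence to the limit}

The following theorem contains Lemma~3 and Example~3 of \citet{W18}.
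Its proof is in Appendix~\ref{App:Main} and does not use \S\ref{Sec:Bias}.

\begin{theorem}\label{Thm:Main}
Assume \eqref{Eq:Hess}, and let $\rho_k,\rho_k'$ evolve by SLA.
\begin{enumerate}
\item[(a)] If $0<\epsilon\le\frac{2}{\alpha+L}$, then
$$W_2(\rho_k,\rho_k')^2
\le\Big(\frac{1-\epsilon\alpha}{1+\epsilon\alpha}\Big)^{2k}W_2(\rho_0,\rho_0')^2
\le\Bigg(\frac{1-2\epsilon\frac{\alpha L}{\alpha+L}}{1+2\epsilon\frac{\alpha L}{\alpha+L}}\Bigg)^{k}W_2(\rho_0,\rho_0')^2 .$$
SLA has a unique stationary measure $\tilde\nu_\epsilon$.
It lies in $\P$, and $\rho_k\to\tilde\nu_\epsilon$ weakly for every $\rho_0$.
\item[(b)] If $\nu=\N(\mu,\Sigma)$, then $\rho_k\to\nu$ weakly for every $\epsilon>0$ and every $\rho_0$.
Moreover,
$$W_2(\rho_k,\nu)\le r^k\,W_2(\rho_0,\nu),\qquad
r=\max_{\lambda\in\operatorname{spec}(\Sigma)}\frac{|\lambda-\epsilon|}{\lambda+\epsilon}<1 .$$
\end{enumerate}
\end{theorem}

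The second bound in (a) is the original one.
The first cannot be improved.
Indeed, take $\nu=\N(0,\alpha^{-1}I)$ and start from two points $x_0,x_0'$.
Then $\rho_k$ is the translate of $\rho_k'$ by $(\frac{1-\epsilon\alpha}{1+\epsilon\alpha})^k(x_0-x_0')$, so equality holds.

Replacing $G$ by the identity in the proof of (a) shows that, for the same step sizes, ULA contracts $W_2$ by the factor $1-\epsilon\alpha$ and has a unique stationary measure $\nu_\epsilon\in\P$.
This is well known \citep{D17}, and it implies Lemma~1 of \citet{W18}.

\section{Bias as the length of a curve in the space of measures}
\label{Sec:Bias}

Suppose an algorithm contracts $W_2$ by a factor $q<1$, has stationary measure $\pi\in\P$, and sends $\nu$ to $\nu^+$ in one step.
Then $W_2(\pi,\nu)\le q\,W_2(\pi,\nu)+W_2(\nu^+,\nu)$, so
\begin{equation}\label{Eq:Fix}
W_2(\pi,\nu)\le\frac{W_2(\nu^+,\nu)}{1-q}.
\end{equation}
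We bound the numerator by the length of a curve.
Interpolating an Euler step by a curve of measures is a familiar idea \citep{AJK14,CB17}.
So is integration by parts, both to control the speed of such a curve \citep{LNP15} and to gain an order for ULA \citep{M19}.
Here the calculation is short because we start from $\nu$, whose density is known.

Call a function \emph{tame} if it is locally Lipschitz, and it and its almost everywhere derivative grow at most polynomially.
For a tame matrix field $B$, define the vector field $\delta B$ by
$$(\delta B)_i=\sum_j\big(B_{ij}\,\partial_jf-\partial_jB_{ij}\big)=-e^{f}\sum_j\partial_j\big(B_{ij}e^{-f}\big).$$
In particular $\delta I=\nabla f$.
Let $X\sim\nu$ and $Z\sim\N(0,I)$ be independent.
We write $DT$ for the Jacobian matrix of a map $T$, and $\|U\|_2=(\E\|U\|^2)^{1/2}$.
The next lemma is proved in Appendix~\ref{App:Length}.

\begin{lemma}\label{Lem:Length}
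For $t\in[a,b]$, let the $C^1$ maps $T_t\colon\R^n\to\R^n$ and the matrix fields $B_t$ be polynomials in $t$ with tame coefficients.
Let $\sigma_t=\sqrt{2(t-a)}$ and $Y_t=T_t(X)+\sigma_tZ$.
Then
$$W_2(\Law Y_a,\Law Y_b)\le\int_a^b\|U_t\|_2\,dt,\qquad
U_t=\partial_tT_t+\delta B_t+\frac{1}{\sigma_t}\big(I-B_t\,DT_t^\top\big)Z,$$
where all fields are evaluated at $X$.
\end{lemma}

We are free to choose $B_t$, and we take it to be an approximate inverse of $DT_t^\top$.

\subsection{The bias of ULA}

The choice $T_t=I-t\nabla f$ on $[0,\epsilon]$ joins $\nu$ to its image under ULA.
With $B_t=I+t\nabla^2f$, the terms $\nabla f$ in $U_t$ cancel and the speed is $O(t)$.
This gives the following; see Appendix~\ref{App:ULA}.

\begin{proposition}\label{Prop:ULA}
Assume \eqref{Eq:Hess}, and that $\nabla^2f$ is $M$-Lipschitz in operator norm.
For $0<\epsilon\le\frac{2}{\alpha+L}$,
$$W_2(\nu_\epsilon,\nu)\le\frac{\epsilon}{\alpha}\Big(\frac12Mn+\sqrt{L^3n}\Big).$$
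\end{proposition}

This is Lemma~2 of \citet{W18}, with the coefficient of $\sqrt{L^3n}$ lowered from $\frac{11}{5}$ to $1$.

\subsection{The bias of SLA}

On $[-\epsilon,\epsilon]$, the same maps $T_t$ join $G(X)$ to $F(X)+\sqrt{4\epsilon}\,Z$, which are the two sides of \eqref{Eq:SLA}.
The leading term of $U_t$ is odd in $t$, so we can absorb it into a correction of $T_t$ that vanishes at both endpoints.
This gives the following; see Appendix~\ref{App:SLA}.
Related corrections appear in postprocessed integrators \citep{V15}, and in \citet{PW26} and \citet{C26}.

\begin{proposition}\label{Prop:SLA}
Assume \eqref{Eq:Hess}, and that $f\in C^5$ with derivatives up to order five of at most polynomial growth.
There is a constant $C$, depending only on $f$, such that for $0<\epsilon\le\frac{2}{\alpha+L}$,
$$W_2(\tilde\nu_\epsilon,\nu)\le C\epsilon^2 .$$
\end{proposition}

\section{Discussion and future work}

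Each result on SLA above comes from comparing the two sides of \eqref{Eq:SLA}.
Comparing distances gives the contraction.
Comparing laws gives the bias, exactly for Gaussian targets and up to a short curve for other smooth targets.

Proposition~\ref{Prop:SLA} assumes more than strong log-concavity, so it does not settle Question~1 of \citet{W18} for rough targets.
We have also not tracked how its constant depends on the dimension.
For the Heun method, the explicit counterpart of SLA, \citet{C26} prove a bias of order $\frac32$ under \eqref{Eq:Hess} alone, and they give a matching lower bound using oscillatory targets.
It would be interesting to find the least smoothness under which SLA has a bias of order $2$.

\appendix

\section{Details for \S\ref{Sec:SLA}}

\subsection{Proof of Theorem~\ref{Thm:Main} (Contraction and consistency of SLA)}
\label{App:Main}

Run two copies $x_k,x_k'$ of \eqref{Eq:SLA} with the same noise, and let $u_k=x_k-x_k'$.
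By the fundamental theorem of calculus, $\nabla f(x_k)-\nabla f(x_k')=A_ku_k$, where $A_k=\int_0^1\nabla^2f(x_k'+su_k)\,ds$ is symmetric with eigenvalues in $[\alpha,L]$.
Subtracting the two updates gives
\begin{equation}\label{Eq:Key}
(I+\epsilon A_{k+1})\,u_{k+1}=(I-\epsilon A_k)\,u_k .
\end{equation}

\paragraph{(a)}
The step size condition says $\epsilon L-1\le1-\epsilon\alpha$, so the eigenvalues of $I-\epsilon A_k$ have modulus at most $1-\epsilon\alpha$.
Those of $I+\epsilon A_{k+1}$ are at least $1+\epsilon\alpha$.
Taking norms in \eqref{Eq:Key},
$$(1+\epsilon\alpha)\,\|u_{k+1}\|\le(1-\epsilon\alpha)\,\|u_k\| .$$
Iterate, take mean squares, and minimize over couplings of $(x_0,x_0')$ to get the first bound.
The step size condition also says $2-\epsilon\alpha\ge\frac{2L}{\alpha+L}$, so the second bound follows from
$$(1-\epsilon\alpha)^2=1-\epsilon\alpha(2-\epsilon\alpha)\le1-2\epsilon\tfrac{\alpha L}{\alpha+L},
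\qquad (1+\epsilon\alpha)^2\ge1+2\epsilon\tfrac{\alpha L}{\alpha+L}.$$

The same eigenvalue bounds, for an arbitrary pair of points, show that $F$ and $G^{-1}$ are $1$-Lipschitz.
So SLA maps $\P$ to itself, and Banach's fixed point theorem gives a stationary $\tilde\nu_\epsilon\in\P$.
Now take $x_0'\sim\tilde\nu_\epsilon$.
Since $u_k\to0$, we have $\rho_k\to\tilde\nu_\epsilon$ weakly for every $\rho_0$, which also gives uniqueness.

\paragraph{(b)}
Take $x_0'\sim\nu$, so $x_k'\sim\nu$ for all $k$ by Example~\ref{Ex:Gauss}.
Here $A_k=\Sigma^{-1}$ for all $k$.
By \eqref{Eq:Key}, each step multiplies the component of $u_k$ in the $\lambda$-eigenspace of $\Sigma$ by $\frac{\lambda-\epsilon}{\lambda+\epsilon}$.
Hence $\|u_k\|\le r^k\|u_0\|$, and both claims follow as in (a).
\hfill$\square$

\section{Details for \S\ref{Sec:Bias}}

By \eqref{Eq:Hess}, $e^{-f}$ decays at least as fast as a Gaussian density.
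So $X$ has moments of all orders, and tame functions can be integrated by parts against $e^{-f}$ without boundary terms.

\subsection{Proof of Lemma~\ref{Lem:Length} (Length of the curve)}
\label{App:Length}

We use the standard fact that speed bounds distance in $\P$, which is one direction of the Benamou--Brenier formula \citep[Theorem~8.3.1]{AGS08}.
Namely, let $(\mu_t)_{t\in[a,b]}$ be a continuous curve in $\P$, and let $v$ be a Borel vector field with $\int_a^b\|v_t\|_{L^2(\mu_t)}\,dt<\infty$.
Suppose that $\frac{d}{dt}\int\phi\,d\mu_t=\int\langle v_t,\nabla\phi\rangle\,d\mu_t$, as distributions on $(a,b)$, for all $\phi\in C_c^\infty(\R^n)$.
Then $W_2(\mu_a,\mu_b)\le\int_a^b\|v_t\|_{L^2(\mu_t)}\,dt$.

Fix such a $\phi$ and $t\in(a,b)$.
Integrating by parts, first in $X$ and then in $Z$, gives
$$\E\big\langle\delta B_t,\nabla\phi(Y_t)\big\rangle
=\E\Tr\big(B_t\,DT_t^\top\,\nabla^2\phi(Y_t)\big)
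=\frac1{\sigma_t}\,\E\big\langle B_t\,DT_t^\top Z,\nabla\phi(Y_t)\big\rangle .$$
Since $\partial_tY_t=\partial_tT_t+Z/\sigma_t$, it follows that
$$\frac{d}{dt}\,\E\,\phi(Y_t)=\E\big\langle\partial_tY_t,\nabla\phi(Y_t)\big\rangle=\E\big\langle U_t,\nabla\phi(Y_t)\big\rangle .$$
The curve $Y_t$ is continuous in $L^2$, and $\|U_t\|_2=O(1+1/\sigma_t)$ is integrable.
Apply the fact above to $\mu_t=\Law Y_t$ and a jointly Borel version of $v_t(y)=\E[U_t\mid Y_t=y]$.
Jensen's inequality gives $\|v_t\|_{L^2(\mu_t)}\le\|U_t\|_2$, which proves the claim.
\hfill$\square$

\subsection{Proof of Proposition~\ref{Prop:ULA} (First-order bias of ULA)}
\label{App:ULA}

Let $H=\nabla^2f$ and $V=\delta H=H\nabla f-\nabla\Delta f$.
Integration by parts gives $\E\|\nabla f(X)\|^2=\E\,\Delta f(X)\le Ln$, and $\Delta f=\Tr H$ is $Mn$-Lipschitz.
Therefore $\|V\|_2\le\sqrt{L^3n}+Mn$.

Apply Lemma~\ref{Lem:Length} on $[0,\epsilon]$ with $T_t=I-t\nabla f$ and $B_t=I+tH$.
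Then $Y_0\sim\nu$, and $Y_\epsilon\sim\nu^+$ is one step of ULA from $\nu$.
Since $\delta B_t=\nabla f+tV$ and $B_t\,DT_t^\top=I-t^2H^2$,
$$U_t=t\Big(V+\sqrt{t/2}\;H^2Z\Big).$$
We have $\|H^2Z\|_2\le L^2\sqrt n$ and $t/2\le1/L$, so $\|U_t\|_2\le t\,(Mn+2\sqrt{L^3n})$.
Integrating gives $W_2(\nu^+,\nu)\le\epsilon^2(\frac12Mn+\sqrt{L^3n})$.
The claim follows from \eqref{Eq:Fix} with $q=1-\epsilon\alpha$.
\hfill$\square$

\subsection{Proof of Proposition~\ref{Prop:SLA} (Second-order bias of SLA)}
\label{App:SLA}

Let $H$ and $V$ be as above.
By the assumption on $f$, the fields $H$, $V$, and $DV$ are tame.
For $t\in[-\epsilon,\epsilon]$, let $s_t=\frac12(\epsilon^2-t^2)$ and $K_t=tH-s_t\,DV^\top$.
Apply Lemma~\ref{Lem:Length} on $[-\epsilon,\epsilon]$ with
$$T_t=I-t\nabla f+s_tV,\qquad B_t=I+K_t+K_t^2 .$$
The endpoints are $Y_{-\epsilon}=G(X)$ and $Y_\epsilon=F(X)+\sqrt{4\epsilon}\,Z$.
We have $\partial_tT_t=-\nabla f-tV=-\delta(I+tH)$.
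We also have $DT_t^\top=I-K_t$, so $B_t\,DT_t^\top=I-K_t^3$.
Therefore
$$U_t=\delta\big(K_t^2-s_t\,DV^\top\big)+\frac{1}{\sigma_t}K_t^3Z .$$

Below, $C$ depends only on $f$ and may change from line to line.
Since $|t|\le\epsilon$, $0\le s_t\le\epsilon^2$, and $\epsilon\le 2/L\le C$, the field $K_t$ and its first derivatives in $x$ are bounded by $C\epsilon(1+\|x\|)^C$.
Hence $\|U_t\|_2\le C(\epsilon^2+\epsilon^3/\sigma_t)$.
As $\int_{-\epsilon}^{\epsilon}dt/\sigma_t=2\sqrt\epsilon$, the lemma gives
$$W_2(\Law Y_{-\epsilon},\Law Y_\epsilon)\le C\epsilon^3 .$$
The $1$-Lipschitz map $G^{-1}$ sends these two laws to $\nu$ and to its image $\nu^+$ under SLA, so $W_2(\nu^+,\nu)\le C\epsilon^3$.
The claim follows from \eqref{Eq:Fix} and Theorem~\ref{Thm:Main}(a), because $1-q=\frac{2\epsilon\alpha}{1+\epsilon\alpha}\ge\epsilon\alpha$.
(The constant so obtained involves $\alpha$ and $L$, which we regard as fixed together with $f$.)
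\hfill$\square$

\end{document}
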